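\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\overline{\mathbb{B}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Shape of a Continuum of Equilibria:\\
Global Exponential Semistability and Linear Contractibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which closed sets are equilibrium sets of globally
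exponentially semistable Lipschitz systems, when auxiliary state
variables that vanish at equilibrium are allowed. Let $E\subset\R^n$ be
nonempty and closed, and let $N\ge\max\{2n,6\}$. We prove that
$E\times\{0\}$ is the equilibrium set of such an autonomous system on
$\R^N$ if and only if $E$ is linearly contractible: every ball of $E$
contracts inside the concentric ball that is a fixed factor larger. The
same condition is necessary and sufficient for $E\times\{0\}$ to be the
set of minimizers of a function on $\R^N$ that has a Lipschitz gradient
and satisfies the global Polyak--\L ojasiewicz inequality. Such sets are
manifolds when the function is $C^2$; here they include the Koch curve
and every compact contractible polyhedron. Time dependence of the field
yields no further sets, and the auxiliary variables cannot be omitted in
general. We also show that every uniformly linearly contractible moving
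family with a Hausdorff speed is tracked by a Lipschitz system on
$\R^{2n}$. The autonomous construction combines Quinn's end and thin
$h$-cobordism theorems with an Attouch--Wets compactness argument, which
reduces all locations and scales to finitely many local patterns.
\end{abstract}

\noindent\textbf{Keywords:} Semistability; Nonisolated equilibria;
Linear contractibility; Polyak--\L ojasiewicz inequality; Attouch--Wets
convergence; Controlled topology.

\smallskip
\noindent\textbf{MSC Classification:} 34D20, 93D23, 37B25, 57R80, 90C26.

\section{Introduction}

A system with a continuum of equilibria is semistable if its
trajectories converge to Lyapunov stable equilibria. The limit depends on
the initial state. Bhat and Bernstein \cite{BB03,BB10} developed Lyapunov
tests for this property, based on nontangency and on the length of the
orbits. In optimization, the corresponding standard hypotheses are a
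Lipschitz gradient and the Polyak--\L ojasiewicz (P\L) inequality, which
give linear convergence to a set of nonisolated minimizers \cite{KNS}.

Saoud \cite{Saoud} recently developed a tracking and convergence theory
in which the equilibrium set is a closed set that may move, with no
regularity imposed on it. The hypotheses bear on the vector field: the
distance to the equilibrium set decays exponentially, and the velocity is
at most a multiple of this distance. For a fixed set they imply
semistability. An example in \cite[Remark~5.10]{Saoud} shows that the
limit need not be a Lipschitz function of the initial state, even for a
Lipschitz field. This suggests that the equilibrium sets of such systems
can be far less regular than the points and hyperplanes in the usual
examples, and raises the question of which sets actually occur.

Answers are known on both sides of the Lipschitz class. The minimizers of
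a $C^2$ P\L{} function form a submanifold \cite{RB}, and smooth P\L{}
functions have a rigid global structure \cite{CRB}. If differentiability
is dropped, every nonempty closed set occurs, through its squared
distance function \cite{Garrigos}. There are also topological results
without rates. G\"unther and Segal \cite{GS} characterized compact
attractors of flows by their shape, with no requirement that trajectories
converge to points. The mapping cylinder neighborhoods of Miller
\cite{Miller} and Quinn \cite{Quinn} provide paths converging to points
of a suitably embedded absolute neighborhood retract (ANR). These results
give no Lipschitz constant compatible with an exponential rate.

This paper answers the question for Lipschitz fields and global
exponential rates, up to the addition of state variables that vanish at
equilibrium. The answer is a condition from metric geometry
\cite{Semmes}. A set $E$ is \emph{linearly contractible} if, for some
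$\lambda\ge1$, the inclusion
\[
E\cap\B(z,r)\hookrightarrow E\cap\B(z,\lambda r)
\]
is homotopic to a constant map for all $z\in E$ and $r>0$.

The main result is Theorem~\ref{thm:main}. Let $E\subset\R^n$ be nonempty
and closed, and let $N\ge\max\{2n,6\}$. Then $E$ is linearly contractible
if and only if $E\times\{0\}$ is the equilibrium set of an autonomous,
globally Lipschitz, globally exponentially semistable system on $\R^N$.
The system can be chosen to be the gradient flow of a P\L{} function, and
all its constants depend only on $N$ and $\lambda$. The condition remains
necessary for time-dependent fields in every dimension. A second result,
Theorem~\ref{thm:moving}, treats moving sets $E(t)\subset\R^n$ that have
a Hausdorff speed and a common constant $\lambda$. It provides a
Lipschitz system on $\R^{2n}$ with equilibrium sets $E(t)\times\{0\}$ for
which the tracking estimate of \cite{Saoud} holds up to a constant
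factor.

Necessity is short, and a time-periodic realization is elementary. The
difficulty lies in the autonomous realization. It requires a function
comparable to the distance whose gradient is bounded away from zero,
uniformly over infinitely many locations and scales. We use two theorems
of Quinn \cite{Quinn}, stated in Section~\ref{sec:quinn}. They produce
nested neighborhoods with product regions between them, but they bound no
derivatives. Our contribution is to assemble these objects from
\emph{finitely many} local patterns, up to translation and dilation, after
which uniform bounds are automatic. Compactness and controlled topology
were combined earlier, for a different purpose, in the finiteness theorem
of Grove, Petersen and Wu \cite{GPW}.

Section~\ref{sec:notation} fixes the setting.
Section~\ref{sec:elementary} proves necessity and prepares the analytic
tools. Section~\ref{sec:autonomous} constructs the autonomous system and
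proves the main theorem. Moving sets are treated in
Section~\ref{sec:moving} and examples in Section~\ref{sec:examples}.
Section~\ref{sec:conclusion} lists some remaining questions.

\section{Notation and Framework}\label{sec:notation}

We write $\B(z,r)$ for a closed Euclidean ball. For a nonempty closed set
$Z$, let $d_Z$ be the distance to $Z$ and put $\Nb_r(Z):=\{d_Z\le r\}$.
Attouch--Wets convergence of closed sets means locally uniform
convergence of their distance functions. For $N\ge n$ we identify $\R^n$
with $\R^n\times\{0\}\subset\R^N$. The letters $c,C$ denote positive
constants that may change from line to line, except where $C$ is declared
to be a set. The word Lipschitz, without qualification, means globally
Lipschitz.

We consider systems
\begin{equation}\tag{P}\label{P}
\dot x=f(t,x),\qquad t\ge0,\quad x\in\R^N,
\end{equation}
where $f$ is measurable in $t$ and locally Lipschitz in $x$, with locally
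integrable bounds and Lipschitz constants.

\begin{definition}[Global exponential semistability]
System \eqref{P} is \emph{globally exponentially semistable with
equilibrium set $Z$} if the nonempty closed set $Z$ is the zero set of
$f(t,\cdot)$ for every $t$, and there are $L_f,M,\kappa>0$ such that
\begin{gather}
\|f(t,x)\|\le L_f\,d_Z(x)\qquad(t\ge0,\ x\in\R^N),\tag{VD}\label{VD}\\
d_Z(x(t))\le Me^{-\kappa(t-s)}d_Z(x(s))\qquad(t\ge s\ge0)
\tag{ED}\label{ED}
\end{gather}
for every solution $x(\cdot)$.
\end{definition}

Condition \eqref{VD} makes solutions global, and it is automatic when
$f(t,\cdot)$ is uniformly Lipschitz. For a fixed set, the frozen distance
decay condition of \cite{Saoud}, imposed on the whole space, gives
\eqref{ED} with $M=1$ \cite[Theorem~4.6]{Saoud}. We allow any $M\ge1$, as
is usual for exponential stability.

A \emph{P\L{} function with zero set $Z$} is a differentiable function
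$g:\R^N\to[0,\infty)$ with $g^{-1}(0)=Z\ne\varnothing$ and
\begin{equation}\tag{P\L}\label{PL}
\|\nabla g(x)\|^2\ge2\mu\,g(x)\qquad(x\in\R^N)
\end{equation}
for some $\mu>0$. A set that is linearly contractible with constant
$\lambda$ is called \emph{$\lambda$-contractible}.

We use Whitney's partition of unity on the complement of a nonempty
closed set $Z$ \cite[Chapter~VI]{Stein}. It consists of smooth functions
$\varphi_i\ge0$ whose compact supports $S_i$ form a locally finite family
of bounded multiplicity. There are numbers $\ell_i>0$ with
\[
c\ell_i\le d_Z\le C\ell_i\ \text{ on }S_i,\qquad
\diam S_i\le C\ell_i,\qquad
\|\nabla^k\varphi_i\|\le C\ell_i^{-k}\quad(k=1,2).
\]
All these bounds depend only on the dimension.

\begin{lemma}[Lipschitz continuity across $Z$]\label{lem:glue}
If a map $G$ is locally $C$-Lipschitz outside $Z$ and $\|G\|\le Cd_Z$
everywhere, then $G$ is $C$-Lipschitz.
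\end{lemma}

\begin{proof}
The bound for a pair $x,y$ is clear if the segment $[x,y]$ misses $Z$. If
it meets $Z$ at $z$, then
$\|G(x)\|+\|G(y)\|\le C(\|x-z\|+\|z-y\|)=C\|x-y\|$.
\end{proof}

\section{Endpoint Maps, Retractions, and Lyapunov Functions}
\label{sec:elementary}

This section contains the parts of the argument that do not use manifold
topology.

\subsection{The endpoint map}

The continuity of the endpoint map of a semistable system is well known;
see \cite{BB03}. Exponential decay makes it quantitative.

\begin{proposition}[Necessity]\label{prop:necessity}
Let \eqref{P} be globally exponentially semistable with equilibrium set
$Z$, and put $K_0:=ML_f/\kappa$. The solution $\phi_t(x)$ starting from
$x$ at time $0$ converges to a point $\pi(x)$. The map $\pi$ is a
continuous retraction onto $Z$ with $\|\pi(x)-x\|\le K_0d_Z(x)$, and $Z$
is $(1+K_0)$-contractible.
\end{proposition}

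\begin{proof}
By \eqref{VD} and \eqref{ED}, the trajectory has finite length and
\begin{equation}\label{eq:tail}
\|\pi(x)-\phi_t(x)\|\le K_0e^{-\kappa t}d_Z(x).
\end{equation}
Thus $\pi$ is a locally uniform limit of continuous maps. It takes values
in $Z$ and fixes $Z$. For $z\in Z$, the homotopy $\pi((1-s)x+sz)$
contracts $Z\cap\B(z,r)$ inside $Z\cap\B(z,(1+K_0)r)$.
\end{proof}

\begin{remark}[H\"older exponent]\label{rem:holder}
Suppose also that $\langle f(t,x)-f(t,y),x-y\rangle\le\ell\|x-y\|^2$ with
$\ell>0$. Then \eqref{eq:tail} gives
\[
\|\pi(x)-\pi(y)\|\le e^{\ell t}\|x-y\|
+K_0e^{-\kappa t}\bigl(d_Z(x)+d_Z(y)\bigr).
\]
Optimizing in $t$, a classical device \cite[Chapter~1]{BL}, shows that
$\pi$ is locally H\"older with exponent $\alpha=\kappa/(\kappa+\ell)$. To
see that this is sharp, insert the two rates in the example of
\cite[Remark~5.10]{Saoud}:
$f(z,y)=(-\kappa z,\ \ell\min\{\max\{y,0\},|z|\})$. The solution from
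$(1,0)$ tends to the origin. Along the solution from $(1,\varepsilon)$,
with $0<\varepsilon<1$, the second coordinate increases beyond
$\varepsilon^\alpha$.
\end{remark}

\subsection{Maps that halve the distance}

A \emph{halving map} for $E\subset\R^n$ is a Lipschitz map
$T:\R^n\to\R^n$ that fixes every point of $E$ and satisfies
$d_E\circ T\le d_E/2$. If $T$ is $L$-Lipschitz, then
$\|Tx-x\|\le(L+1)d_E(x)$, and therefore
\begin{equation}\label{eq:iterates}
d_E(T^mx)\le2^{-m}d_E(x),\qquad \|T^mx-x\|\le2(L+1)d_E(x).
\end{equation}
The iterates converge locally uniformly to a retraction onto $E$. As in
Proposition~\ref{prop:necessity}, $E$ is then linearly contractible. We
now prove the converse. Its first step is a standard construction; compare
\cite{Semmes}.

\begin{proposition}[Existence of halving maps]\label{prop:halving}
Every nonempty closed $\lambda$-contractible set $E\subset\R^n$ has a
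halving map whose Lipschitz constant depends only on $n$ and $\lambda$.
\end{proposition}

\begin{proof}
Let $\mathcal K$ be the nerve of the Whitney supports $S_i$ for $E$. Its
dimension is at most some $m=m(n)$. For a simplex $\sigma$ put
$\ell_\sigma:=\max_{i\in\sigma}\ell_i$. The map
$\varphi=(\varphi_i):\R^n\setminus E\to\mathcal K$ sends a neighborhood of
each $x$ into one simplex $\sigma$, with $\ell_\sigma$ comparable to
$d_E(x)$, and is $C/\ell_\sigma$-Lipschitz there. Let $z_i\in E$ be a
point nearest to $S_i$.

\emph{Step 1: a continuous retraction.}
Send the vertex $i$ to $z_i$. By $\lambda$-contractibility and induction
on the skeleta, this extends to a continuous map $\mathcal K\to E$ under
which each $\sigma$ has image of diameter at most $C\ell_\sigma$. Compose
with $\varphi$ and extend by the identity on $E$. We obtain a continuous
retraction $R$ with $\|R(x)-x\|\le K'd_E(x)$, where $K'=K'(n,\lambda)$.

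\emph{Step 2: a uniformly Lipschitz substitute.}
Fix $\varepsilon_0>0$ and put $\varepsilon_k:=(K'+4)^k\varepsilon_0$. We
construct $\psi:\mathcal K\to\R^n$, with $\psi(i)=z_i$, such that on each
$k$-simplex $\sigma$ the map $\psi$ is $L_k\ell_\sigma$-Lipschitz and
takes values in $\Nb_{\varepsilon_k\ell_\sigma}(E)$. Here $L_k$ depends
only on $n,\lambda,\varepsilon_0$.

Suppose that $\psi$ is defined on the $(k-1)$-skeleton, and write
$\varepsilon=\varepsilon_{k-1}$. Identify $\sigma$ with the standard
simplex. After a translation and a dilation of $\R^n$, we have
$\ell_\sigma=1$ and one vertex is sent to $0$. The boundary map
$b:=\psi|_{\partial\sigma}$ has a bounded Lipschitz constant and takes
values in $\Nb_\varepsilon(E)$. It has a continuous extension
$G:\sigma\to\Nb_{K'\varepsilon}(E)$. Indeed, on a collar of
$\partial\sigma$ use the segments from $b$ to $R\circ b$, and on the rest
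apply $R$ to the conical extension of $b$. The image of $G$ lies in a
fixed ball $B$.

By the Arzel\`a--Ascoli theorem, the set of all pairs $(d_E|_B,b)$ that
arise in this way, over all $\lambda$-contractible sets $E$, is totally
bounded in the uniform norm. Choose a finite $\varepsilon$-net in it. For
each member $(d_{E_j}|_B,b_j)$ of the net, fix an extension $G_j$ as above
and a Lipschitz map $\widetilde G_j$ within $\varepsilon$ of $G_j$.

Given any pair $(d_E|_B,b)$, choose a member within $\varepsilon$ of it.
On $\partial\sigma$, the difference $b-\widetilde G_j$ has norm at most
$2\varepsilon$ and a bounded Lipschitz constant. Extend it conically,
with value $0$ at the barycenter, and add $\widetilde G_j$. The result
extends $b$, has a bounded Lipschitz constant, and lies within
$3\varepsilon$ of $G_j$. Since $d_E\circ G_j\le(K'+1)\varepsilon$, it
takes values in $\Nb_{\varepsilon_k}(E)$.

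\emph{Step 3: conclusion.}
Put $T:=\psi\circ\varphi$ outside $E$ and $T:=\mathrm{id}$ on $E$. Then
$d_E\circ T\le C\varepsilon_md_E$ with $C=C(n)$, which is at most $d_E/2$
for a suitable $\varepsilon_0$. Lemma~\ref{lem:glue} applies to
$T-\mathrm{id}$.
\end{proof}

Fix $L\ge1$, and let $\X$ be the family of all nonempty closed subsets of
$\R^n$ that have an $L$-Lipschitz halving map. We regard its members as
subsets of $\R^N$. It has three properties.
\begin{enumerate}[(X1)]
\item $\X$ is invariant under translations and dilations of $\R^n$.
\item The members of $\X$ that meet a given compact set form a compact
space for Attouch--Wets convergence.
\item Each $Z\in\X$ has a continuous retraction $R_Z:\R^N\to Z$ with
$\|R_Z(x)-x\|\le Kd_Z(x)$, where $K:=2L+3$. In particular, $Z$ is a
locally contractible ANR.
\end{enumerate}
For (X2), apply the Arzel\`a--Ascoli theorem to the distance functions and
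the halving maps; the inequalities $\|Tx-x\|\le(L+1)d_Z(x)$ and
$d_Z\circ T\le d_Z/2$ pass to the limit. For (X3), project onto $\R^n$ and
apply $\lim_mT^m$.

\subsection{A periodic field}

A halving map need not be injective, so it cannot in general be produced
by a flow. Doubling the dimension removes this obstacle, as in Klee's
extension trick \cite{Klee}. Let $N\ge2n$, write points of $\R^N$ as
$(x,y,w)\in\R^n\times\R^n\times\R^{N-2n}$, and put
\[
\rho_Z(x,y,w):=d_Z(x)+\|(y,w)\|.
\]
Then $d_Z\le\rho_Z\le2d_Z$ on $\R^N$.

\begin{lemma}[Periodic field]\label{lem:periodic}
For each $Z\in\X$ there is a $4$-periodic field $F_Z(t,\cdot)$ on $\R^N$
that vanishes on $Z$, is $L_1$-Lipschitz, and whose flow over one period
reduces $\rho_Z$ by a factor of at least $2$. The constant $L_1$ depends
only on $L$.
\end{lemma}

\begin{proof}
Choose $m$ with $\vartheta:=2^{-m}\le1/(2K+4)$ and put $S:=T^m$. Follow,
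each for one unit of time, the four fields
\[
(\log\vartheta)(0,y,w),\qquad(0,Sx-x,0),\qquad(y,0,0),\qquad
(\log\vartheta)(0,y,w).
\]
The point $(x,y,w)$ is sent to
$\bigl(Sx+\vartheta y,\ \vartheta^2y+\vartheta(Sx-x),\ \vartheta^2w\bigr)$.
By \eqref{eq:iterates}, the value of $\rho_Z$ is multiplied by at most
$\vartheta(K+2)\le1/2$.
\end{proof}

\begin{lemma}[Squeezing]\label{lem:squeeze}
There is $K_1\ge1$, depending only on $L$, with the following property.
For $Z\in\X$ and $a,b>0$, there is an isotopy $(h_t)_{0\le t\le1}$ of
homeomorphisms of $\R^N$, starting at the identity, such that
$h_1(\Nb_a(Z))\subset\Nb_b(Z)$. All the maps $h_t$ move points by at most
$K_1a$, and they are the identity outside $\Nb_{K_1a}(Z)$ and on
$\Nb_c(Z)$ for some $c>0$.
\end{lemma}

\begin{proof}
Solutions for $F_Z$ satisfy
$d_Z(x(t))\le M_1e^{-\kappa_1t}d_Z(x(0))$, with constants depending only
on $L$. Put $a(t):=M_1e^{-\kappa_1t}a$. Choose $t_1>0$ with $a(t_1)\le b$,
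and then $c>0$ with $2ce^{L_1t_1}\le a(t_1)$. On $[0,t_1]$, multiply $F_Z$
by a Lipschitz cutoff with values in $[0,1]$ that equals $1$ where
$2c\le d_Z\le a(t)$ and vanishes where $d_Z\le c$ or $d_Z\ge2a(t)$.

The new field has norm at most $2L_1a(t)$, so its flow moves points by at
most $2L_1M_1a/\kappa_1$. A trajectory starting in $\Nb_a(Z)$ either
follows $F_Z$ throughout or visits $\Nb_{2c}(Z)$. In both cases it ends in
$\Nb_b(Z)$. It remains to rescale time.
\end{proof}

\subsection{Gradient systems}

The next result needs no additional dimensions. Its proof is the classical
smoothing of a converse Lyapunov function \cite{Wilson}, carried out at
the scale of the distance.

\begin{proposition}[Converse Lyapunov theorem]\label{prop:PL}
A nonempty closed set $Z\subset\R^N$ is the equilibrium set of an
autonomous, Lipschitz, globally exponentially semistable system if and
only if it is the zero set of a P\L{} function with Lipschitz gradient.
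The function can be taken smooth outside $Z$. The constants on each side
depend only on $N$ and on those on the other side.
\end{proposition}

\begin{proof}
Let $g$ satisfy \eqref{PL} and have Lipschitz gradient. Along
$\dot x=-\nabla g(x)$, outside $Z$, we have $\dot g\le-2\mu g$ and
$\frac{d}{dt}\sqrt g\le-\sqrt{\mu/2}\,\|\dot x\|$. Hence each trajectory
has length at most $\sqrt{2g(x(0))/\mu}$ and ends in $Z$. This gives
$\mu d_Z^2/2\le g\le Cd_Z^2$, and \eqref{ED} follows.

Conversely, let $\phi_t$ be the flow of $f$. Choose $\tau$ with
$Me^{-\kappa\tau}\le1/2$ and put
$\Phi(x):=\int_0^\tau d_Z(\phi_t(x))\,dt$. This function is Lipschitz. It
is comparable to $d_Z$, because $d_Z\circ\phi_t\ge e^{-L_ft}d_Z$. Almost
everywhere,
\[
\langle\nabla\Phi,f\rangle=d_Z\circ\phi_\tau-d_Z\le-d_Z/2 .
\]
Let $\Phi_i$ be the mollification of $\Phi$ at radius
$\varepsilon\ell_i$. On $S_i$,
\[
|\Phi_i-\Phi|\le C\varepsilon d_Z,\quad
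\|\nabla\Phi_i\|\le C,\quad
\|\nabla^2\Phi_i\|\le\frac{C}{\varepsilon d_Z},\quad
\langle\nabla\Phi_i,f\rangle\le-\Bigl(\frac12-C\varepsilon\Bigr)d_Z,
\]
where the last bound uses the Lipschitz continuity of $f$. Put
$\Psi:=\sum_i\varphi_i\Phi_i$. Then
$\nabla\Psi=\sum_i\varphi_i\nabla\Phi_i+\sum_i(\Phi_i-\Phi)\nabla\varphi_i$.
For a small fixed $\varepsilon$ we obtain, outside $Z$,
\[
cd_Z\le\Psi\le Cd_Z,\quad\|\nabla\Psi\|\le C,\quad
\|\nabla^2\Psi\|\le C/d_Z,\quad\langle\nabla\Psi,f\rangle\le-d_Z/4.
\]
By \eqref{VD}, $\|\nabla\Psi\|\ge1/(4L_f)$. Thus $g:=\Psi^2$, extended by
zero, satisfies \eqref{PL}. Its gradient is Lipschitz by
Lemma~\ref{lem:glue}.
\end{proof}

\section{Autonomous Realization and the Main Theorem}
\label{sec:autonomous}

Throughout this section $N\ge\max\{2n,6\}$, so that $\R^n$ has
codimension at least three in $\R^N$. We surround $Z\in\X$ by one smooth
neighborhood at each scale and fill the region between consecutive
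neighborhoods by a product. Sections~\ref{sec:quinn} and~\ref{sec:local}
provide the local operations, and Section~\ref{sec:finite} shows that
finitely many patterns suffice.

\subsection{Two results from controlled topology}\label{sec:quinn}

\begin{definition}[Tubes]
A \emph{$\delta$-tube} of $Z$ is a closed neighborhood $U\subset\R^N$ of
$Z$ with smooth boundary, together with a continuous map
$e:\partial U\times[0,1]\to U$ such that:
\begin{enumerate}[(a)]
\item $e(\cdot,1)$ is the inclusion and $e(\cdot,0)$ takes values in $Z$;
\item $e$ is a diffeomorphism from $\partial U\times(0,1]$ onto
$U\setminus Z$;
\item every \emph{fiber} $e(\{\sigma\}\times[0,1])$ has diameter less
than $\delta$.
\end{enumerate}
\end{definition}

The map $e$ is proper, so $U$ is a mapping cylinder neighborhood. It lies
in $\Nb_\delta(Z)$. Sliding along the fibers deforms $U$ onto $Z$, and
deforms $U\setminus Z$ onto $\partial U$. The \emph{subtubes}
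$Z\cup e(\partial U\times(0,t])$ are again $\delta$-tubes. In any bounded
region they shrink to $Z$ as $t\to0$.

\begin{theorem}[{Quinn \cite[Theorems~1.4 and~3.1.1]{Quinn}}]
\label{thm:end}
Let $N\ge6$ and let $Z\subset\R^N$ be a closed ANR contained in a
subspace of codimension at least three. Then $Z$ has a $\delta$-tube for
every $\delta>0$.
\end{theorem}

This is the mapping cylinder neighborhood theorem for an ANR with locally
$1$-connected complement. That hypothesis holds here by general position.
The end theorem, in the smooth category, adds a boundary to the complement
of $Z$, and a thin smooth collar of this boundary gives the tube.

For the second result, let $W$ be a smooth manifold with boundary
$\partial_0W\sqcup\partial_1W$, let $p:W\to X$ be a map to a metric space,
and let $A\subset X$. Diameters are measured after applying $p$.
\begin{itemize}
\item $W$ is a \emph{$(\delta,h)$-cobordism over $A$} if, for $i=0,1$,
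the set $p^{-1}(A)$ can be deformed in $W$ into $\partial_iW$, keeping its
points in $\partial_iW$ fixed, along paths of diameter less than $\delta$.
\item $p$ is \emph{$(\delta,1)$-connected over $A$} if the following
holds for every CW pair $(P,P_0)$ with $\dim(P\setminus P_0)\le2$. Given
$\alpha:P\to A$ and $\beta:P_0\to W$ with $p\beta=\alpha|_{P_0}$, the map
$\beta$ extends to $P$ so that $p\beta$ is within $\delta$ of $\alpha$.
\item A \emph{$\delta$-product structure over $A$} is a diffeomorphism
$e$ from $\Sigma\times[0,1]$, with $\Sigma$ open in $\partial_0W$, onto an
open subset of $W$ containing $p^{-1}(A)$. We require that $e(\cdot,0)$ be
the inclusion, that $e(\cdot,1)$ take values in $\partial_1W$, and that
the fibers have diameter less than $\delta$. Two structures \emph{agree
over $A$} if they have the same parametrized fibers through the points of
$p^{-1}(A)$.
\end{itemize}

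\begin{theorem}[{Quinn's thin $h$-cobordism theorem, relative form
\cite[Theorem~2.7]{Quinn}}]\label{thm:thin}
Let $N\ge6$ and $\varepsilon>0$. Let $X$ be a locally compact, locally
contractible metric space, and let $D\subset C\subset X$ be compact sets
with open neighborhoods $D'$ and $C'$. There is $\delta>0$ with the
following property. Suppose that $W$ is a smooth $N$-manifold, that
$p:W\to X$ is proper and $(\delta,1)$-connected over $C'$, and that $W$ is
a $(\delta,h)$-cobordism over $C'$. Then, given a $\delta$-product
structure over $D'$, there is an $\varepsilon$-product structure over $C$
that agrees with it over $D$. The case $D=D'=\varnothing$ is allowed.
\end{theorem}

\subsection{Local operations on tubes}\label{sec:local}

We need to use a tube of one set as a model for all nearby sets. Put
$\gamma:=1/(10K_1^2)$, with $K_1$ from Lemma~\ref{lem:squeeze}. Let
$Z,Z'\in\X$ and let $O\subset\R^N$ be open. A $\delta$-tube $V$ of $Z'$
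\emph{fits $Z$ in $O$} if, for some $\eta\in(0,\delta]$,
\begin{equation}\label{eq:fit}
\Nb_\eta(Z')\cap O\subset V
\qquad\text{and}\qquad
|d_Z-d_{Z'}|\le\gamma\eta\ \text{ on }O.
\end{equation}
A product structure \emph{between} tubes $U$ and $V$ is one on
$W=V\setminus\inte U$, with $\partial_0W=\partial U$,
$\partial_1W=\partial V$, and $p$ the inclusion in $\R^N$. We use this
notion only in regions where $U\subset\inte V$.

\begin{lemma}[Extension of product structures]\label{lem:product}
Let $O\subset\R^N$ be bounded and open, let $D\subset C\subset O$ be
compact, let $D'\subset O$ be an open neighborhood of $D$, and let
$\varepsilon>0$. There is $\delta>0$, depending only on these data and on
$\X$, with the following property. Let $U$ and $V$ be $\delta$-tubes of
$Z\in\X$ and $Z'\in\X$, respectively. Assume that $V$ fits $Z$ in $O$ and
that $U\cap O\subset\inte V$. Then, given a $\delta$-product structure
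between $U$ and $V$ over $D'$, there is an $\varepsilon$-product structure
over $C$ that agrees with it over $D$.
\end{lemma}

\begin{proof}
Put $W:=(V\setminus\inte U)\cap O$. Call a motion \emph{small} if it moves
points by at most a multiple of $\delta$ that depends only on $L$. All
motions below are small. We apply them only in a fixed compact
neighborhood of $C$ in $O$, so they stay in $O$ when $\delta$ is
sufficiently small. Inclusions between sets are understood in this
region. Let $\varrho:V\setminus Z\to W$ be the retraction that slides
$U\setminus Z$ out to $\partial U$ along the fibers of $U$.

\emph{Step 1: an intermediate neighborhood.}
Put $\xi:=\gamma\eta$, and choose a subtube $V_0\subset\Nb_\xi(Z')$ of
$V$. Lemma~\ref{lem:squeeze}, applied to $Z'$ with $a=2\xi$, gives a
homeomorphism $h'$ that carries $\Nb_{2\xi}(Z')$ into $V_0$ and is
supported in $\Nb_{2K_1\xi}(Z')\subset\inte V$. Put
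$V_1:=(h')^{-1}(V_0)$. By \eqref{eq:fit},
\[
\Nb_\xi(Z)\subset V_1\subset\Nb_{3K_1\xi}(Z).
\]
The preimages under $h'$ of the fibers of $V$ make
$V\setminus\inte V_1$ a topological product with small fibers. These
fibers avoid $Z$.

Now apply Lemma~\ref{lem:squeeze} to $Z$ with $a=3K_1\xi$. We obtain a
small isotopy $h_t$ that fixes a neighborhood of $Z$ and satisfies
$h_1(V_1)\subset\inte U$. It is supported in
$\Nb_{4K_1^2\xi}(Z')\subset\inte V$, so it preserves $V\setminus Z$.

\emph{Step 2: the two deformations.}
First follow $h_t^{-1}$. This carries $W$ outside $V_1$. Then slide out to
$\partial V$ in the product $V\setminus\inte V_1$. The motion stays in
$V\setminus Z$ and fixes $\partial V$. Composing it with $\varrho$ gives a
small deformation of $W$ into $\partial V$.

For the other boundary, slide each point of $\partial U$ along its own
fiber, stopping before $Z$ at a point of $V_1$ that is fixed by all the
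maps $h_t$. Using a thin collar of $\partial U$ in $W$, extend this to a
small homotopy of the inclusion $W\to V\setminus Z$. Next slide $V$ into
$V_1$, keeping $V_1$ fixed, and finally follow $h_t$. The motion stays in
$V\setminus Z$ and ends in $U\setminus Z$. Each point of $\partial U$
remains on its own fiber. Composing with $\varrho$ therefore gives a small
deformation of $W$ into $\partial U$ that fixes $\partial U$.

\emph{Step 3: connectivity.}
Fix $X\in\X$ and assume that $|d_X-d_{Z'}|<\delta$ on $\overline O$. By
(X3), $p:=R_X|_W$ is a small motion. Let $\alpha:P\to X$ and
$\beta:P_0\to W$ be as in the definition of $(\delta,1)$-connectedness.
Slide $\beta$ along the fibers of $V$ to a map $\beta'$ into $Z'$. Then
follow $R_{Z'}((1-s)\beta'+s\alpha)$, $0\le s\le1$. This is a small
homotopy in $V$ from $\beta$ to $R_{Z'}\alpha|_{P_0}$.

By homotopy extension, $\beta$ extends to a map $P\to V$ at small distance
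from $\alpha$. Since $Z$ lies in $\inte V$ and in a subspace of
codimension at least three, an arbitrarily small perturbation relative to
$P_0$ makes this map avoid $Z$. Composing with $\varrho$ gives the required
extension into $W$.

\emph{Step 4: uniformity.}
Choose an open set $O_1\supset C$ whose closure lies in the interior of
the region fixed above. The restriction of $p$ over $X\cap O_1$ is proper.
Apply Theorem~\ref{thm:thin} to this space, with $\varepsilon/2$ in place
of $\varepsilon$, using the traces on $X$ of slightly enlarged copies of
$C,D$ and of a slightly shrunk copy of $D'$. Steps~2 and~3 verify its
hypotheses. Since $p$ is small, control in $X$ and control in $\R^N$
differ by at most a multiple of $\delta$.

We obtain $\delta_X\in(0,1)$ such that the lemma holds with
$\delta=\delta_X$ for all $Z'$ satisfying $|d_X-d_{Z'}|<\delta_X$ on
$\overline O$. If $Z'$ misses $\Nb_1(\overline O)$, then $W$ is empty. By
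(X2), the remaining sets $Z'$ are covered by finitely many of these
neighborhoods. Take the least of the corresponding numbers $\delta_X$.
\end{proof}

\begin{lemma}[Patching]\label{lem:patch}
Let $O\subset\R^N$ be bounded and open, let $C\subset O$ be compact, let
$D\subset\R^N$ be closed with an open neighborhood $D'$, and let
$\varepsilon>0$. There is $\delta>0$, depending only on these data and on
$\X$, with the following property. Let $U$ and $V$ be $\delta$-tubes of
$Z\in\X$ and $Z'\in\X$, respectively. Assume that $V$ fits $Z$ in $O$ and
that the sets $U$ and $V$ coincide in $D'\cap O$. Then there is a
diffeomorphism $h$ of $\R^N$, compactly supported in $O\setminus Z$ and
moving points by less than $\varepsilon$, such that
\[
h|_D=\mathrm{id},\qquad h(U)\cap C=V\cap C.
\]
In particular, $h(U)$ is a $(\delta+2\varepsilon)$-tube of $Z$.
\end{lemma}

\begin{proof}
Choose compact sets $C\subset C_1\subset C_2\subset C_3\subset O$, each in
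the interior of the next, and a compact neighborhood
$D_1\subset D'\cap O$ of $D\cap C_3$. Fix $\varepsilon'>0$ much smaller
than $\varepsilon$ and than the margins in these inclusions.

By \eqref{eq:fit}, some subtube $U'\subsetneq U$ satisfies
$U'\cap O\subset\inte V$. The fibers of $U$ give a product structure $e_0$
between $U'$ and $U$. Over a fixed neighborhood of $D_1$, it is also a
product structure between $U'$ and $V$. For sufficiently small
$\delta\le\varepsilon'$, Lemma~\ref{lem:product} gives an
$\varepsilon'$-product structure $e_1$ between $U'$ and $V$ over
$C_3\cup D_1$ that agrees with $e_0$ over $D_1$.

Prolong the fibers of $e_0$ and $e_1$ beyond their endpoints by one fixed
linear extension operator in the interval variable \cite{Seeley}. Equal
fibers remain equal. For small $s>0$, both maps are embeddings on
$(\partial U'\cap C_3)\times[-s,1+s]$, with fibers of diameter less than
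$2\varepsilon'$. By transversality, negative parameters give points of
$U'\setminus Z$. Parameters larger than $1$ give points outside $U$ for
$e_0$, and outside $V$ for $e_1$.

Choose a diffeomorphism $G(\sigma,t)=(\sigma,G_\sigma(t))$, compactly
supported in $(\partial U'\cap\inte C_2)\times(-s,1+s)$, with
$G_\sigma(0)=1$ for $\sigma\in C_1$. Extend $h_i:=e_iGe_i^{-1}$ by the
identity. Near $C$ we have $h_0(U')=U$ and $h_1(U')=V$. Near $D$ we have
$h_0=h_1$, because every fiber moved there has its base point in $D_1$.
Hence $h:=h_1h_0^{-1}$ has the stated properties.
\end{proof}

\subsection{Finitely many patterns}\label{sec:finite}

For $a\in\Z^n$, let $Q(a,s):=a+(-s,s)^N$. The cubes $Q(a,1)$ cover every
$\delta$-tube with $\delta<1$, and all tubes below satisfy this bound.
Number the $J:=10^n$ cosets of $10\Z^n$ in $\Z^n$ from $1$ to $J$, and
call the number of the coset of $a$ its \emph{color}. Cubes $Q(a,4)$ of
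the same color are disjoint. Put
\[
D_j(s):=\bigcup_{\operatorname{color}(a)\le j}Q(a,s),\qquad
s_j:=2-\frac jJ,\qquad s_j':=\frac{s_j+s_{j+1}}2 .
\]
The \emph{pattern} of a set $U$ in $Q(a,s)$ is $(U-a)\cap Q(0,s)$.
Patterns of functions and of families of fibers are defined by the same
translation.

\begin{proposition}[Uniform tubes]\label{prop:tubes}
For every $\varepsilon\in(0,1)$ there are $\eta>0$ and a finite family
$\mathcal F$ such that every $Z\in\X$ has an $\varepsilon$-tube
$U(Z)\supset\Nb_\eta(Z)$ whose patterns in all the cubes $Q(a,1)$ belong
to $\mathcal F$.
\end{proposition}

\begin{proof}
We prove the following statement by induction on $j$.
\begin{quote}
$(S_j)$ For every $\varepsilon\in(0,1)$ there are
$\eta\in(0,\varepsilon]$ and a finite family $\mathcal F$ such that every
$Z\in\X$ has an $\varepsilon$-tube that contains
$\Nb_\eta(Z)\cap D_j(s_j)$ and whose patterns in the cubes $Q(a,s_j)$ of
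color at most $j$ belong to $\mathcal F$.
\end{quote}
Statement $(S_0)$ is Theorem~\ref{thm:end}, and $(S_J)$ is the
proposition. Assume $(S_j)$, and fix $\varepsilon$ and a point $a$ of
color $j+1$. We use Lemma~\ref{lem:patch} in two configurations:
\[
\begin{array}{llll}
\text{(I)}&O=D_j(s_j)\cap Q(a,4),&
C=\overline{D_j(s_j')\cap Q(a,3)},&D=D'=\varnothing;\\[1mm]
\text{(II)}&O=Q(a,3),&C=\overline{Q(a,2)},&
D=\overline{D_j(s_{j+1})},\quad D'=D_j(s_j').
\end{array}
\]
Let $\delta_1\le\varepsilon/3$ be given by the lemma for (II) with
displacement $\varepsilon/3$. Let $\delta_0\le\delta_1/3$ be given by it
for (I) with displacement $\delta_1/3$. Apply $(S_j)$ with $\delta_0$,
obtaining $\eta_0$ and $\mathcal F_0$. Call a pair $(Z,U)$
\emph{admissible} if it has the properties in $(S_j)$ with these data.

\emph{Step 1: a model for each limit set.}
For admissible pairs, the set $B:=U\cap D_j(s_j)\cap Q(a,4)$ takes
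finitely many values. Fix one of them. Let $\X_B$ be the closure of the
family of sets $Z$ that meet $Q(a,3)$ and belong to an admissible pair with
this value. By (X2), $\X_B$ is a compact subset of $\X$.

Let $Z^*\in\X_B$. There is an admissible pair $(Z,U)$ with value $B$ and
with $|d_Z-d_{Z^*}|\le\gamma\eta_0$ on $Q(a,4)$. Then $U$ fits $Z^*$ in
the open set of (I). Take any $\delta_0$-tube of $Z^*$ and patch it to $U$
in configuration (I). The result is a $\delta_1$-tube $V^*$ of $Z^*$ that
coincides with $B$ in $D_j(s_j')\cap Q(a,3)$.

\emph{Step 2: finitely many models.}
Choose $\eta^*\in(0,\delta_1]$ with
$\Nb_{\eta^*}(Z^*)\cap Q(a,3)\subset V^*$. Then $V^*$ fits in $Q(a,3)$
every $Z$ such that $|d_Z-d_{Z^*}|<\gamma\eta^*$ on $\overline{Q(a,3)}$.
This condition defines a neighborhood of $Z^*$, and finitely many such
neighborhoods cover $\X_B$. Doing this for every $B$ gives a finite list
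of models $V^*$.

\emph{Step 3: insertion of the models.}
Let $(Z,U)$ be admissible. If $Z$ misses $Q(a,3)$, then $U$ misses
$Q(a,2)$ and we put $h_a:=\mathrm{id}$. Otherwise choose, for its value
$B$, a model $V^*$ whose neighborhood contains $Z$. The sets $U$ and $V^*$
coincide in $D_j(s_j')\cap Q(a,3)$. Configuration (II) gives a
diffeomorphism $h_a$, supported in $Q(a,3)$ and fixing $D_j(s_{j+1})$,
such that $h_a(U)=V^*$ in $Q(a,2)$. In this cube $V^*$ contains
$\Nb_{\eta^*/2}(Z)$.

Admissibility is invariant under $10\Z^n$. Hence translates of the same
finite list serve all points $a$ of color $j+1$. The maps $h_a$ have
disjoint supports and combine into one diffeomorphism $h$ that moves points
by less than $\varepsilon/3$. The set $h(U)$ is an $\varepsilon$-tube of
$Z$. It equals $U$ in $D_j(s_{j+1})$, and in each new cube it is empty or
equals a model. This proves $(S_{j+1})$, with $\eta$ the least of $\eta_0$
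and the finitely many numbers $\eta^*/2$.
\end{proof}

\begin{proposition}[Uniform height functions]\label{prop:height}
There are constants $\eta,c,C>0$, an integer $\Lambda\ge2$, and tubes
$U(Z)$ with $\Nb_\eta(Z)\subset U(Z)\subset\Nb_1(Z)$ for $Z\in\X$, with
the following property. The tube $U'(Z):=\Lambda^{-1}U(\Lambda Z)$ lies in
$\inte U(Z)$, and there is a smooth function
$\theta_Z:U(Z)\setminus\inte U'(Z)\to[0,1]$ such that
\[
\theta_Z=0\text{ on }\partial U'(Z),\quad
\theta_Z=1\text{ on }\partial U(Z),\quad
c\le\|\nabla\theta_Z\|\le C,\quad\|\nabla^2\theta_Z\|\le C.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: constants.}
Put $\varepsilon_J:=1/(4J)$. For $j=J-1,\dots,0$, let
$\varepsilon_j\le\varepsilon_{j+1}$ be a number $\delta$ given by
Lemma~\ref{lem:product} for $\varepsilon=\varepsilon_{j+1}$ and the sets
\[
O=Q(a,4),\quad C=\overline{Q(a,3)},\quad
D=\overline{D_j(s_j')\cap Q(a,3)},\quad D'=D_j(s_j)\cap O,
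\]
where $a$ has color $j+1$. Take $U(Z)$ and $\eta$ from
Proposition~\ref{prop:tubes} with $\varepsilon=\varepsilon_0$, and choose
an integer $\Lambda\ge2$ with $\Lambda\eta>1$. Then
$U'(Z)\subset\inte U(Z)$. Both are $\varepsilon_0$-tubes of $Z$, and
$U(Z)$ fits $Z$ everywhere. Since $\Lambda$ is an integer, the pairs
$(U'(Z),U(Z))$ have finitely many patterns in the cubes $Q(a,4)$.

\emph{Step 2: induction on the colors.}
We construct an $\varepsilon_j$-product structure between $U'(Z)$ and
$U(Z)$ over $D_j(s_j)$. We require that the families of parametrized
fibers meeting $Q(a,s_j)$, for $a$ of color at most $j$ and $Z\in\X$, have
finitely many patterns. For $j=0$ take the empty structure.

Let $a$ have color $j+1$. The two tubes in $Q(a,4)$ and the existing
fibers over $D'$ form a configuration with finitely many possible
patterns. Apply Lemma~\ref{lem:product} to one occurrence of each pattern,
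and use translates of the result at all other occurrences. This is
legitimate because the new fibers that meet $\overline{Q(a,3)}$ stay in
$Q(a,4)$.

Retain the old fibers that meet $D_j(s_{j+1})$ and the new fibers that
meet $Q(a,2)$. If a retained old fiber intersects a retained new one, the
intersection lies in $D$, so the two fibers coincide. New fibers belonging
to different points $a$ are disjoint. The retained fibers thus define an
injective local diffeomorphism. It is a product structure over
$D_{j+1}(s_{j+1})$ with finitely many patterns.

\emph{Step 3: bounds.}
For $j=J$ we obtain a diffeomorphism from $\partial U'(Z)\times[0,1]$ onto
$U(Z)\setminus\inte U'(Z)$. Let $\theta_Z$ be the second coordinate of its
inverse. It is smooth up to the boundary and has no critical point. It
therefore satisfies bounds of the stated form on the compact part of its
domain in each $\overline{Q(a,1)}$. Only finitely many patterns occur, so
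the bounds are independent of $a$ and $Z$.
\end{proof}

\subsection{The characterization}

\begin{theorem}[Equilibrium sets of exponentially semistable systems]
\label{thm:main}
For a nonempty closed set $E\subset\R^n$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $E$ is linearly contractible.
\item $E$ has a halving map on $\R^n$.
\item For some $N\ge n$, $E\times\{0\}$ is the equilibrium set of a
globally exponentially semistable system \eqref{P} on $\R^N$, possibly
time dependent.
\item For every $N\ge\max\{2n,6\}$, $E\times\{0\}$ is the equilibrium set
of an autonomous, Lipschitz, globally exponentially semistable system on
$\R^N$.
\item For every $N\ge\max\{2n,6\}$, $E\times\{0\}$ is the zero set of a
P\L{} function on $\R^N$ that has Lipschitz gradient and is smooth outside
$E\times\{0\}$.
\end{enumerate}
If $E$ is $\lambda$-contractible, the Lipschitz constants and the
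constants $M,\kappa,\mu$ in \textup{(iv)} and \textup{(v)} can be chosen
to depend only on $N$ and $\lambda$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:halving} gives (i)$\Rightarrow$(ii), and
Proposition~\ref{prop:PL} gives (iv)$\Leftrightarrow$(v). The implication
(iv)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(i) is
Proposition~\ref{prop:necessity}. It remains to prove
(ii)$\Rightarrow$(iv).

Choose $L$ so that $Z:=E\times\{0\}$ belongs to $\X$. With the notation of
Proposition~\ref{prop:height}, put, for $k\in\Z$,
\[
U_k:=\Lambda^{-k}U(\Lambda^kZ),\qquad
W_k:=U_k\setminus\inte U_{k+1},\qquad
\theta_k(x):=\theta_{\Lambda^kZ}(\Lambda^kx).
\]
The sets $W_k$ cover $\R^N\setminus Z$, and
$\eta\Lambda^{-k-1}\le d_Z\le\Lambda^{-k}$ on $W_k$. On $W_k$ define
\[
\Phi:=\Lambda^{\theta_k-k},\qquad
\nu:=\frac{\nabla\theta_k}{\|\nabla\theta_k\|},\qquad
f:=-d_Z\,\nu,
\]
and put $f:=0$ on $Z$. On the common boundary $\partial U_{k+1}$ of $W_k$
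and $W_{k+1}$, both definitions of $\Phi$ give $\Lambda^{-k}$, and both
definitions of $\nu$ give the outer unit normal.

Thus $\nu$ is continuous and piecewise smooth outside $Z$, with derivative
bounded by $C\Lambda^k\le C/d_Z$ on $W_k$. Hence $f$ is locally
$C$-Lipschitz outside $Z$. Since $\|f\|=d_Z$, its zero set is $Z$, and it
is Lipschitz by Lemma~\ref{lem:glue}.

The function $\Phi$ is comparable to $d_Z$, and $\|\nabla\Phi\|\ge c$ on
each $W_k$. Nonconstant trajectories cross the hypersurfaces
$\partial U_k$ transversally. Between crossings,
\[
\frac{d}{dt}\Phi(x(t))=-d_Z\|\nabla\Phi\|\le-\kappa\,\Phi(x(t))
\]
for a fixed $\kappa>0$. This proves \eqref{ED}. All constants depend only
on $n$, $N$ and $L$. The last assertion follows because $n\le N$ and
Proposition~\ref{prop:halving} bounds $L$ in terms of $n$ and $\lambda$.
\end{proof}

\section{Tracking of Moving Equilibrium Sets}\label{sec:moving}

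We return to moving sets. If the frozen decay and velocity hypotheses of
\cite{Saoud} hold on the whole space with constants $\kappa$ and $L_f$,
then Proposition~\ref{prop:necessity}, applied to the frozen fields, shows
that almost every $E(t)$ is $(1+L_f/\kappa)$-contractible. In the other
direction, uniform linear contractibility suffices to construct a tracking
system. The construction uses only Section~\ref{sec:elementary}.

\begin{theorem}[Existence of a tracking system]\label{thm:moving}
Let $E(t)\subset\R^n$, $t\ge0$, be nonempty closed $\lambda$-contractible
sets. Assume that the Hausdorff distance between $E(s)$ and $E(t)$ is at
most $\int_s^tv$ for $s\le t$, where $v\ge0$ is locally integrable. There
is a field $f(t,x)$ on $\R^{2n}$, uniformly Lipschitz in $x$, whose zero
set at each time $t$ is $Z(t):=E(t)\times\{0\}$ and which has the
following property. For every locally integrable $u$ and every solution of
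$\dot x=f(t,x)+u(t)$, the error $d(t):=d_{Z(t)}(x(t))$ satisfies
\begin{equation}\label{eq:tracking}
d(t)\le Me^{-\kappa t}d(0)
+M\int_0^te^{-\kappa(t-s)}\bigl(v(s)+\|u(s)\|\bigr)\,ds.
\end{equation}
The Lipschitz constant and $M,\kappa>0$ depend only on $n$ and $\lambda$.
If $v+\|u\|$ is integrable on $[0,\infty)$, every solution has finite
length and converges to a point.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:halving}, all the sets belong to one family $\X$.
Put $t_k:=4k$ and $Z_k:=Z(t_k)$. In each of the four phases of
Lemma~\ref{lem:periodic}, one block of coordinates of the field vanishes
identically. Let $\omega(t)$ be a fixed unit vector in that block. Let
$\Pi_r$ be the projection onto $\B(0,r)$. For $t_k\le t<t_{k+1}$ put
\[
f(t,x):=\Pi_{L_1d_{Z(t)}(x)}F_{Z_k}(t,x)
+\varepsilon\,d_{Z(t)}(x)\,\omega(t),
\]
where $\varepsilon\in(0,1)$ will be chosen below. This field is
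$(2L_1+1)$-Lipschitz in $x$. Its two terms are orthogonal, so its zero set
is exactly $Z(t)$. Since $\|F_{Z_k}\|\le L_1d_{Z_k}$,
\[
\|f(t,x)-F_{Z_k}(t,x)\|\le\varepsilon\,d_{Z_k}(x)+(L_1+1)\int_{t_k}^tv.
\]

Let $\bar x$ be the solution for $F_{Z_k}$ with $\bar x(t_k)=x(t_k)$, and
put $I_k(t):=\int_{t_k}^t(v+\|u\|)$. Gr\"onwall's inequality gives
$\|x(t)-\bar x(t)\|\le C(\varepsilon d(t_k)+I_k(t))$ on $[t_k,t_{k+1}]$,
with $C$ independent of $\varepsilon$. Put $r_k:=\rho_{Z_k}(x(t_k))$. For
small $\varepsilon$, Lemma~\ref{lem:periodic} yields
\[
r_{k+1}\le\tfrac34r_k+CI_k(t_{k+1}),\qquad
d(t)\le C\bigl(r_k+I_k(t)\bigr)\quad(t_k\le t\le t_{k+1}).
\]
Iteration proves \eqref{eq:tracking}. If $v+\|u\|$ is integrable, then so
is $d$. As in \cite[Theorem~5.7]{Saoud}, the bound
$\|\dot x\|\le(L_1+1)d+\|u\|$ then gives finite length.
\end{proof}

The theorem makes no assertion about the stability of the frozen fields
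$f(t,\cdot)$.

\section{Examples and Application}\label{sec:examples}

\subsection{Polyhedra and fractal arcs}

A Lipschitz retraction is a halving map. A compact contractible polyhedron
in $\R^n$ is a piecewise linear retract of a large cube, hence a Lipschitz
retract of $\R^n$. By Theorem~\ref{thm:main}, it is the set of minimizers
of a P\L{} function with Lipschitz gradient on $\R^{\max\{2n,6\}}$.

Now let $E$ be an arc of bounded turning: the subarc between any two points
$x,y$ has diameter at most $C\|x-y\|$. The smallest subarc containing
$E\cap\B(z,r)$ has diameter at most $2Cr$, so $E$ is $2C$-contractible.
The Koch curve is such an arc. It is therefore the set of minimizers of a
P\L{} function with Lipschitz gradient on $\R^6$, although its Hausdorff
dimension is $\log4/\log3$.

Any retraction onto the Koch curve maps the segment joining its endpoints
onto the whole curve. It cannot be locally H\"older with an exponent
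larger than $\log3/\log4$. For this equilibrium set, the loss of Lipschitz
continuity observed in \cite[Remark~5.10]{Saoud} therefore occurs for
\emph{every} globally exponentially semistable system.

\subsection{Obstructions}

\noindent\textbf{Cusps and parabolas.}
On the cusp $\{(s^2,s^3):s\in\R\}$, the points with parameters $\pm s$ are
at distance $2|s|^3$, while every path joining them in the set has
diameter at least $s^2$. On the parabola $\{(s,s^2):s\in\R\}$ the two
quantities are $2|s|$ and $s^2$. Letting $s\to0$ in the first case and
$s\to\infty$ in the second shows that neither set is linearly
contractible. Neither is the equilibrium set of a globally exponentially
semistable system, in any dimension.

\medskip\noindent\textbf{Auxiliary variables are needed.}
Let $E\subset\R^3$ be a smooth trefoil knot tied in a straight line. It is
a bi-Lipschitz image of $\R$, hence linearly contractible. Suppose that it
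is the equilibrium set of a globally exponentially semistable system on
$\R^3$ itself. The flow preserves $\R^3\setminus E$ and carries every loop
there into a thin tubular neighborhood of $E$. Every loop is then freely
homotopic to a power of the meridian, so every loop with linking number
zero is trivial. The knot group would be cyclic, which is false.

\medskip\noindent\textbf{Overshoot is needed.}
Let $E$ be a unit half circle in $\R^N$ with center $0$ and endpoints
$\pm z$. It is linearly contractible. Suppose that an autonomous Lipschitz
field satisfies \eqref{ED} with $M=1$. At the points $\pm sz$, $0<s<1$,
the function $d_E$ is differentiable with gradient $\mp z$. Hence
$\langle f(\pm sz),\pm z\rangle\ge\kappa(1-s)$. Letting $s\to0$ gives two
contradictory inequalities. Thus Theorem~\ref{thm:main} fails if $M=1$ is
required.

\subsection{An intrinsic classification}

If the embedding is not prescribed, the added coordinates disappear from
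the statement. We refer to \cite{Heinonen} for doubling spaces and
quasisymmetric maps.

\begin{corollary}[Classification up to quasisymmetry]
A nonempty metric space is quasisymmetrically equivalent to the
equilibrium set of an autonomous, Lipschitz, globally exponentially
semistable system on some Euclidean space if and only if it is complete,
doubling, and linearly contractible.
\end{corollary}

\begin{proof}
Completeness and the doubling property are quasisymmetric invariants
\cite[Chapter~10]{Heinonen}. So is linear contractibility. Indeed, let $F$
be an $\eta$-quasisymmetric homeomorphism defined on a
$\lambda$-contractible space. Enclose the preimage of a ball $\B(F(x),r)$
in the smallest closed ball centered at $x$, and contract it there within
the $\lambda$-fold ball. The image of this contraction stays in
$\B(F(x),\eta(2\lambda)r)$. Necessity now follows from
Proposition~\ref{prop:necessity}.

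Conversely, by Assouad's theorem \cite[Chapter~12]{Heinonen}, a doubling
space embeds quasisymmetrically in some $\R^n$. The image is closed and
linearly contractible, so Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once auxiliary variables are allowed, linear contractibility is the only
restriction that global exponential semistability places on the
equilibrium set of a Lipschitz system. In this sense, time-dependent
systems, autonomous systems, and gradient flows of P\L{} functions with
Lipschitz gradient have the same equilibrium sets.

Three questions remain. We do not know the least number of auxiliary
variables; the knotted line shows only that it can be positive. Our
constants come from compactness, and we have no explicit bound on the
condition number in terms of $N$ and $\lambda$. Finally, one may ask
whether the system of Theorem~\ref{thm:moving} can be chosen, in a higher
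dimension, with uniformly semistable frozen fields. That would call for a
one-parameter version of Section~\ref{sec:finite}.

\end{document}
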